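# One-Bit Density Ratios for Online Reinforcement Learning: Optimal Rates and a Sharp Misspecification Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reinforcement learning in coverable MDPs is sample-efficient when the learner can model the optimal value function and the density ratio between the occupancies of any two policies (Amortila et al., 2024a). We determine what happens when only one bit of each ratio is modeled, namely whether it exceeds one. The learner then has a class $\mathcal G$ of binary classifiers that tell policies apart, but no model of importance weights.

With no value function class, we show that finding an $\varepsilon$-optimal policy in a class $\Pi$ takes $C_{\rm cov}^2\log|\mathcal G|/\varepsilon^4$ episodes. The upper and lower bounds match up to logarithms and factors polynomial in the horizon $H$ and in $\log|\Pi|$. If the classifiers have excess risk $\eta$, the best accuracy attainable with polynomially many episodes is $H\sqrt{C_{\rm cov}\eta}$, up to logarithms. Comparing the ratio with any threshold other than one can leave the problem exponentially hard.

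## 1 Introduction

Density ratios let a learner use data from one policy to reason about another. They have a long history in offline reinforcement learning (Liu et al., 2018; Xie and Jiang, 2020), and Amortila et al. (2024a) brought them to the online setting. Their algorithm, GLOW, assumes coverability (Xie et al., 2023), a class $\mathcal F$ containing $Q^\star$, and a class $\mathcal W$ containing $d_h^\pi/d_h^{\pi'}$ for all pairs of policies. It needs $\widetilde O(H^4C_{\rm cov}^2\varepsilon^{-4}\log(|\mathcal F||\mathcal W|/\delta))$ episodes.

GLOW only uses clipped ratios, so part of each ratio can be discarded. The most drastic clipping keeps the single bit $\mathbb I\{d_h^\pi>d_h^{\pi'}\}$. Modeling the ratio amounts to modeling the posterior probability that a state came from $\pi$ rather than $\pi'$, whereas the bit requires only the decision boundary. The boundary can be far simpler, but it does not say how to reweight a sample. We therefore ask:

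> *What is the price of keeping only one bit of each density ratio?*

**Our contributions.** We answer this question with upper and lower bounds.

- **The optimal rate.** A new algorithm, QUILT, evaluates every policy in $\Pi$ from one-bit ratios alone, at the rate $C_{\rm cov}^2\log|\mathcal G|/\varepsilon^4$ (Theorem 3.1). This joint dependence on $C_{\rm cov}$, $\log|\mathcal G|$ and $\varepsilon$ is optimal (Theorem 4.1). When $Q^\star\in\mathcal F$, QUILT recovers the guarantee of GLOW above from the weaker assumption, at the cost of one factor of $\log(|\mathcal F|/\delta)$ (Theorem 3.2).
- **A sharp misspecification threshold.** Classifiers with excess risk $\eta$ give accuracy $\widetilde O(H\sqrt{C_{\rm cov}\eta})$. Improving this by more than polylogarithmic factors takes superpolynomially many episodes (Theorem 4.2).
- **Only one threshold works.** For every $\gamma\ne1$, exact knowledge of all the sets $\{d_h^\pi/d_h^{\pi'}>\gamma\}$ can leave the problem exponentially hard (Theorem 4.3).

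**Paper organization.** Section 2 states the assumptions. Sections 3 and 4 present the upper and lower bounds, and Section 5 discusses what remains open. Related work and all proofs are in the appendix.

### 1.1 Preliminaries

**Markov decision processes.** We consider an episodic MDP with horizon $H$ and countable state and action spaces $\mathcal X$ and $\mathcal A$. Write $\mathcal Z=\mathcal X\times\mathcal A$ and $z_h=(x_h,a_h)$. A Markov policy $\pi$, possibly randomized, has occupancies $d_h^\pi(z)=\mathbb P^\pi[z_h=z]$ and value $J(\pi)=\mathbb E^\pi[\sum_h r_h]$. Rewards are nonnegative and $\sum_h r_h\le1$. The optimal policy and its action-value function are $\pi^\star$ and $Q^\star$.

**Online RL.** In each episode, the learner runs a policy from the initial distribution and observes the trajectory. There are no resets. The notation $\widetilde O$ hides factors polylogarithmic in $H$, $C_{\rm cov}$, $1/\varepsilon$ and the logarithms of the class sizes.

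## 2 Problem Setup: One-Bit Density Ratios and Coverability

The learner is given a finite policy class $\Pi$ and a finite class $\mathcal G\subseteq\{0,1\}^{\mathcal Z}$.

**Assumption 2.1 (One-bit realizability with error $\eta$).** For all $\pi,\pi'\in\Pi$ and $h\in[H]$, some $g=g_h^{\pi,\pi'}\in\mathcal G$ satisfies
$$
\sum_z\Big[(1-g(z))\big(d_h^\pi(z)-d_h^{\pi'}(z)\big)_++g(z)\big(d_h^{\pi'}(z)-d_h^\pi(z)\big)_+\Big]\le\eta. \tag{1}
$$

The left side is twice the excess 0–1 risk of $g$ for deciding which of the two policies produced a sample. Where the occupancies are equal, $g$ is unconstrained. Nothing is assumed about mixtures of policies. For the upper bounds we close $\mathcal G$ under $g\mapsto1-g$, which at most doubles its size.

If $\mathcal W$ realizes the pairwise ratios, then the classifiers $\mathbb I\{w_h>1\}$ satisfy the assumption with $\eta=0$ and $|\mathcal G|\le H|\mathcal W|$. There is no converse: in Appendix B, $\log|\mathcal G|$ stays bounded while $\log|\mathcal W|$ must grow linearly with the number of states.

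**Definition 2.1 (Coverability; Xie et al., 2023).** Let $d_h^{\max}(z)=\max_{\pi\in\Pi}d_h^\pi(z)$. Then
$$C_{\rm cov}=\max_h\inf_{\mu\in\Delta(\mathcal Z)}\max_{\pi\in\Pi}\|d_h^\pi/\mu\|_\infty=\max_h\sum_z d_h^{\max}(z).$$
The learner knows a bound $C\ge C_{\rm cov}$.

## 3 Online RL with One-Bit Density Ratios

### 3.1 Algorithm and Key Ideas

QUILT runs $N$ random policies $\pi_1,\dots,\pi_N$, called *anchors*. It approximates other occupancies by copying, at each $z$, the occupancy of one anchor.

To see why this can work, draw $\pi,\pi_1,\dots,\pi_N$ independently from one distribution, and ignore ties. At $z$, copy the largest anchor occupancy below $d_h^\pi(z)$, or zero if there is none. The $N+1$ gaps between consecutive values sum to at most $d_h^{\max}(z)$. By exchangeability, the expected $\ell_1$ error is at most $C/(N+1)$. Choosing the anchor to copy requires only comparisons.

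**Selectors.** A *selector* is a map $\sigma:\mathcal Z\to\{0,\dots,N\}$. It defines the measure $d_{h,\sigma}(z)=d_h^{\pi_{\sigma(z)}}(z)$, which is zero where $\sigma(z)=0$. Each anchor is run for two independent batches of $n$ episodes. Using the second batches, define
$$
\widehat{\mathbb E}_{h,\sigma}[\psi]=\frac1n\sum_{i=1}^N\ \sum_{\text{episodes of }\pi_i}\mathbb I\{\sigma(z_h)=i\}\,\psi(z_h,r_h,x_{h+1}).
$$
Its mean is $\sum_z d_{h,\sigma}(z)\,\mathbb E[\psi\mid z_h=z]$. Call $\sigma$ *admissible* if $\widehat{\mathbb E}_{h,\sigma}[1]\le3$. For functions of $x_1$, let $\widehat{\mathbb E}_{0,\sigma_0}$ denote the average over the second batch of $\pi_1$.

**Ordering the anchors.** The anchors are compared by $\binom N2$ unknown classifiers. We learn their order separately, from the first batches.

A choice of $g_{ii'}\in\mathcal G$ for all $i<i'$ defines a tournament at each $z$: anchor $i$ beats $i'$ if $g_{ii'}(z)=1$, and loses otherwise. List the anchors by increasing number of wins, breaking ties by index. Let $\mathcal O$ be the class of resulting maps from $\mathcal Z$ to orderings of $[N]$.

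Lemma C.1 associates with each pair of orderings a known vector $\lambda^{o,o'}\in[-1,1]^N$, which tests whether $o'$ exposes a violation of $o$. At layer $h$, set
$$
\widehat S_h(o,o')=\frac1n\sum_{i=1}^N\ \sum_{\text{first batch of }\pi_i}\lambda_i^{o(z_h),o'(z_h)},
\qquad
\hat o_h\in\arg\min_{o\in\mathcal O}\max_{o'\in\mathcal O}\widehat S_h(o,o'). \tag{2}
$$

**Placing a new policy.** A *row* $\mathbf g=(g_1,\dots,g_N)\in\mathcal G^N$ is a guess at how a new policy compares with the anchors. At $z$, list the bits $g_i(z)$ in the order $\hat o_h(z)$. Let $\rho$ be the number of ones, and let $t$ be the number of ones after position $\rho$. For an offset $\omega\in\{0,\dots,N\}$, select the anchor in position
$$
j=\rho-t+\big(\omega\bmod(2t+1)\big), \tag{3}
$$
where position $0$ means $\sigma(z)=0$. Since $t\le\min\{\rho,N-\rho\}$, we have $0\le j\le N$. Let $\Sigma_h$ be the class of these selectors, so that $|\Sigma_h|\le(N+1)|\mathcal G|^N$.

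**Checking selectors.** The classifiers also serve as test functions for the flow equations. With $g_0\equiv1$, put $s_{\sigma,\mathbf g}(z)=1-2g_{\sigma(z)}(z)$. Write $s(x,\pi_h)=\mathbb E_{a\sim\pi_h(x)}[s(x,a)]$, and define
$$
\mathrm{Res}(\pi,\sigma_{1:H})=\sum_{h=1}^H\max_{\mathbf g\in\mathcal G^N}
\Big|\widehat{\mathbb E}_{h,\sigma_h}[s_{\sigma_h,\mathbf g}(z_h)]-\widehat{\mathbb E}_{h-1,\sigma_{h-1}}[s_{\sigma_h,\mathbf g}(x_h,\pi_h)]\Big|.
$$

> **Algorithm 1: QUILT**
>
> Set $U=\Pi$, $\alpha=\varepsilon/(23H)$ and $T=\lceil\log_2(2|U|/\delta)\rceil$. Choose $N$ and $n$ as in Appendix D.2. For $T$ epochs, or until $U$ is empty:
>
> 1. Draw $N$ anchors independently and uniformly from $U$. Collect two batches of $n$ episodes from each.
> 2. Compute $\hat o_h$ and $\Sigma_h$ for every $h$.
> 3. For each $\pi\in U$, look for admissible $\sigma_h\in\Sigma_h$ with $\mathrm{Res}(\pi,\sigma_{1:H})\le18H\alpha$. If they exist, record $\widehat J(\pi)=\sum_h\widehat{\mathbb E}_{h,\sigma_h}[r_h]$ and remove $\pi$ from $U$.

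**A value-based variant.** Suppose that $\Pi$ consists of the greedy policies $\pi_f$ of a finite class $\mathcal F$ of $[0,1]$-valued functions. Start with $U=\mathcal F$, and use the greedy policies of uniform draws from $U$ as anchors. Let $\widehat J_i$ be the mean return in the second batch of anchor $i$. With $f_{H+1}=0$, put
$$\psi_h^f=f_h(z_h)-r_h-\max_a f_{h+1}(x_{h+1},a),\qquad \widehat V(f)=\widehat{\mathbb E}_{0,\sigma_0}\big[\max_a f_1(x_1,a)\big].$$
In place of Step 3, remove $f$ if either of the following holds:

- (i) $\sum_h\widehat{\mathbb E}_{h,\sigma_h}[\psi_h^f]>H\alpha$ for some admissible $\sigma_h\in\Sigma_h$;
- (ii) $\widehat V(f)\le\max_i\widehat J_i+20H\alpha$.

Return the anchor $\hat\pi$ with the largest $\widehat J_i$ over all epochs.

### 3.2 Main Result: Sample Complexity Bound for QUILT

**Theorem 3.1 (One-bit ratios alone).** There is a universal constant $c>0$ such that the following holds for all $\varepsilon,\delta\in(0,1)$. Suppose that $r_h\in[0,R_h]$ with $\sum_hR_h\le1$, and that Assumption 2.1 holds with
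$$
\eta\le\frac{c\,\varepsilon^2}{H^2C\log^2(2HC/\varepsilon)}. \tag{4}
$$
With probability at least $1-\delta$, QUILT returns estimates with $|\widehat J(\pi)-J(\pi)|\le\varepsilon$ for all $\pi\in\Pi$. With $T=\lceil\log_2(2|\Pi|/\delta)\rceil$, the number of episodes is
$$
\widetilde O\!\left(\frac{H^4C^2\log|\mathcal G|}{\varepsilon^4}\,T+\frac{H^3C}{\varepsilon^3}\,T^2\right). \tag{5}
$$

Maximizing $\widehat J$ gives a policy within $2\varepsilon$ of the best in $\Pi$. Without the condition on $\sum_hR_h$, the same proof gives error $\varepsilon\sum_hR_h\le H\varepsilon$. The next result does not need that condition.

**Theorem 3.2 (One-bit ratios and value realizability).** Suppose that $Q^\star\in\mathcal F$, and that Assumption 2.1 holds for the greedy policies with $\eta$ as in (4). With probability at least $1-\delta$, the value-based variant returns $\hat\pi$ with $J(\pi^\star)-J(\hat\pi)\le\varepsilon$. The number of episodes is (5), with $T=\lceil\log_2(2|\mathcal F|/\delta)\rceil$.

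This has the same dependence on $H$, $C$ and $\varepsilon$ as Theorem 3.2 of Amortila et al. (2024a). It also improves their tolerance to misspecified ratios, from $\varepsilon^5/(H^5C^3)$ to $\varepsilon^2/(H^2C)$ up to logarithms (Appendix B).

### 3.3 Proof Sketch

The estimator (2) orders the anchors well on average over the $N$ positions. It may still be badly wrong at a few positions, so we must show that new policies do not concentrate there. This is delicate because ties and errors make the comparisons intransitive.

We prove that the rows of a randomly sampled tournament cannot cluster in Hamming distance (Lemma C.2). Consequently, rule (3) selects each position with probability $O(\log N/N)$. The expected $\ell_1$ error for a random policy is then
$$\widetilde O\Big(C/N+N\eta+\sqrt{N\log|\mathcal G|/n}\Big).$$
The first two terms balance at $\sqrt{C\eta}$. The first and last require $N\approx C/\alpha$ and $n\approx N\log|\mathcal G|/\alpha^2$, which gives the fourth power in (5).

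Each epoch therefore removes a constant fraction of $U$ in expectation. The removals are sound because, for the correct row, $s_{\sigma,\mathbf g}$ is nearly the sign of $d_{h,\sigma}-d_h^\pi$. As a result, $\ell_1$ errors only add up across layers.

## 4 Lower Bounds for One-Bit Density Ratios

The following results concern learning without a value class. Each gives a family of MDPs with common, known classes and with reward only at layer $H$. The learner may run and output arbitrary history-dependent policies. Its *risk* is the maximum over the family of $\mathbb E[\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)]$.

### 4.1 The Rate Is Optimal

**Theorem 4.1.** Let $A$ and $K$ be powers of two with $AK\ge16$, and let $\ell\ge4\log_2(AK)$ be an integer. For some $m=O(\log(AK\ell))$, there is a family with
$$H=m+1,\quad|\Pi|=2^m,\quad C_{\rm cov}\le6A,\quad\log_2|\mathcal G|\le m\ell,\quad\eta=0,$$
on which every learner using at most $A^2K^4\ell/64$ episodes has risk at least $1/(10Km)$.

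Taking $C=6A$ and $\varepsilon\asymp1/(Km)$ gives the lower bound $\widetilde\Omega(C^2\log|\mathcal G|/\varepsilon^4)$. Here $H$ and $\log|\Pi|$ are logarithmic, so (5) is tight up to logarithms. In particular, the exponent four is necessary even at constant coverability.

In the construction, the classifiers depend on a faint hint that takes about $AK\ell/\varepsilon^2$ episodes to detect. The hint appears only after the learner enters the correct one of $AK$ prefixes, and these two costs multiply.

### 4.2 The Tolerance to Misspecification Is Optimal

**Theorem 4.2.** Let $C\ge8$, $\eta\in(0,1]$ and $6\le m<H$. There is a family with $|\Pi|=2^m$, $|\mathcal G|\le4^{m+1}H$ and $C_{\rm cov}\le C$ that satisfies Assumption 2.1 with error $\eta$. On this family, every learner using at most $2^{m-6}$ episodes has risk
$$\Omega\Big(\min\Big\{1,\ \frac Hm\sqrt{C\eta}\Big\}\Big).$$

Whenever the horizon permits $m=\lceil\log_2^2(HC/\eta)\rceil$, this budget is superpolynomial. Theorems 3.1 and 4.2 then place the limit of polynomial-sample learning at $H\sqrt{C\eta}$, up to logarithms.

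**Theorem 4.3.** Let $H\ge7$ and $\Delta\in(0,1/2]$. There is a family with $|\Pi|=2^{H-1}$ and $C_{\rm cov}\le8$ with the following properties, under the convention $0/0=1$.

- For every $\gamma\notin[1-\Delta,(1-\Delta)^{-1}]$, the sets $\{d_h^\pi/d_h^{\pi'}>\gamma\}$ are the same in all members of the family.
- Every learner using at most $2^{H-7}$ episodes has risk at least $\Delta/5$.

Any fixed $\gamma\ne1$ is covered by a sufficiently small constant $\Delta$.

## 5 Discussion

Under coverability, the ability to classify which of two policies produced a state-action pair is enough to explore and to evaluate all policies. Three questions remain.

**Remaining factors.** We have not determined the optimal dependence of the sample complexity on $H$ or $\log|\Pi|$.

**Value functions.** Our lower bounds provide no small class containing $Q^\star$, so Theorem 3.2 might be improvable.

**Computation.** Like GLOW, QUILT is not computationally efficient. We do not know whether a classification oracle suffices to implement it.

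## A Additional Related Work

**Density ratios.** Besides GLOW, Huang et al. (2023) explore with density features in low-rank MDPs, and Amortila et al. (2024b) use transition ratios under pushforward coverability. Offline, van der Laan and Kallus (2026) evaluate a policy from ratio realizability alone. Like us, they use the fact that the forward transition operator does not expand distances between measures. All of these works model real-valued quantities. Sun et al. (2019) use discriminators for imitation, with expert data.

**Agnostic policy learning.** Coverability alone is insufficient for learning the best policy in a class (Jia et al., 2023; Krishnamurthy et al., 2025). Li et al. (2026) characterize the sample complexity in terms of spanning capacity. Their estimator also assigns each piece of data to one sampling policy, but does so by agreement of actions. We borrow from this literature, going back to Dann et al. (2021), the device of hiding a combination lock behind a random decoder.

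**Techniques.** Estimator (2) and our test functions follow the minimum-distance method based on Scheffé sets (Devroye and Lugosi, 2001). The analysis of ranking by wins adapts Balcan et al. (2008). The level-set formula in Lemma C.1 is known (Berman et al., 2014). The exchangeability argument in Section 3.1 resembles the one for stable lotteries (Cheng et al., 2019). Elimination by average Bellman error is due to Jiang et al. (2017).

## B Comparing One-Bit Realizability to Density Ratio Realizability

**Misspecified ratios.** Amortila et al. (2024a) allow $w\in\mathcal W_h$ to approximate $w^*=d_h^\pi/d_h^{\pi'}$ within $\varepsilon_{\rm apx}$, in $L_1$ of every occupancy. This forces $w=\infty$ wherever $w^*=\infty$. Elsewhere, if $\mathbb I\{w>1\}$ errs, then $1$ lies between $w$ and $w^*$, so $|d_h^\pi-d_h^{\pi'}|\le d_h^{\pi'}|w-w^*|$. Hence Assumption 2.1 holds with $\eta=\varepsilon_{\rm apx}$.

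**Example B.1 (Block MDPs with background noise).** Let $\Pi$ be deterministic, and let $\phi:\mathcal X\to[S]$ belong to a known class $\Phi$. Suppose that
$$P_h(x'\mid x,a)=b_h(x')+q_h(x')\,p_h(\phi(x')\mid x,a).$$
Here $q_h$ is a distribution on each cell of $\phi$, $p_h\ge0$, and $b_h$ is an arbitrary unknown nonnegative measure. The state occupancy at layer $h+1$ has the form $b_h(x')+q_h(x')p_h^\pi(\phi(x'))$, so $C_{\rm cov}\le S|\mathcal A|$.

The term $b_h$ cancels in differences of state occupancies. For a suitable $I\subseteq[S]$, the classifier
$$\mathbb I\{a=\pi_h(x)\}\cdot\mathbb I\{a\ne\pi'_h(x)\text{ or }\phi(x)\in I\}$$
therefore has zero error in (1). Thus $\eta=0$ with $|\mathcal G|\le H|\Pi|^2|\Phi|2^S$.

The term $b_h$ does not cancel in ratios. Take two policies that send masses $p\ne p'$ to a cell of even size $M$ and act identically there, with $q_h$ uniform. Their ratio $(b_h+p/M)/(b_h+p'/M)$ determines $b_h$ on the cell. Letting $b_h$ spread a fixed mass over an arbitrary half of the cell forces $|\mathcal W|\ge\binom M{M/2}$.

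## C Technical Tools

For an ordering $o$ of $[N]$, let $\mathcal K_o\subseteq\mathbb R^N$ be the cone of vectors that are nondecreasing along $o$. Let $\mathrm{dist}_o(v)$ be the $\ell_1$ distance from $v$ to $\mathcal K_o$.

**Lemma C.1 (Linear tests for monotonicity).**

(a) For $v\ge0$, we have $\mathrm{dist}_o(v)=\int_0^\infty\mathrm{dist}_o(\mathbb I\{v>u\})\,du$. A binary vector has a binary nearest point in $\mathcal K_o$.

(b) For all $o,o'$, there is $\lambda^{o,o'}\in[-1,1]^N$ such that every $v$ satisfies
$$\mathrm{dist}_o(v)-2\,\mathrm{dist}_{o'}(v)\le\langle\lambda^{o,o'},v\rangle\le\mathrm{dist}_o(v).$$

**Proof.** The function $\mathrm{dist}_o$ is convex, positively homogeneous, 1-Lipschitz in $\ell_1$, and invariant under adding constants. The first two properties give "$\le$" in (a). For $y\in\mathcal K_o$,
$$\|v-y\|_1\ge\int_0^\infty\|\mathbb I\{v>u\}-\mathbb I\{y>u\}\|_1\,du,$$
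and each $\mathbb I\{y>u\}$ is a binary element of $\mathcal K_o$. This gives "$\ge$" and the claim about binary vectors.

For $v\in\mathcal K_{o'}$, the level sets are suffixes of $o'$. By (a) and shift invariance, $\mathrm{dist}_o(v)$ is a fixed linear combination of the consecutive differences of $v$ along $o'$. Hence $\mathrm{dist}_o=\langle\lambda,\cdot\rangle$ on $\mathcal K_{o'}$ for some $\lambda$.

This $\lambda$ is the gradient of $\mathrm{dist}_o$ at an interior point of $\mathcal K_{o'}$. The Lipschitz property gives $\|\lambda\|_\infty\le1$, and convexity gives the upper bound in (b). For the lower bound, move $v$ to its nearest point in $\mathcal K_{o'}$. Each of $\langle\lambda,v\rangle$ and $\mathrm{dist}_o(v)$ changes by at most $\mathrm{dist}_{o'}(v)$. ∎

**Lemma C.2 (Rows of a tournament do not cluster).** Let $\xi,\xi_1,\dots,\xi_N$ be i.i.d., with $N\ge2$. Let $\mathrm{win}$ be a binary function with $\mathrm{win}(\xi,\xi_1)+\mathrm{win}(\xi_1,\xi)=1$ almost surely. Put $\mathrm{row}(\xi)=(\mathrm{win}(\xi,\xi_i))_{i\le N}$ and $k=\lceil3\log_2N\rceil$. With probability at least $1-1/N$, for all integers $w\ge0$,
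$$\beta_w:=\max_{v\in\{0,1\}^N}\mathbb P\big(\|\mathrm{row}(\xi)-v\|_1\le w\mid\xi_{1:N}\big)\le\frac{16w+8k}N.$$

**Proof.** First consider any tournament on a set $V$ and any $v\in\{0,1\}^V$. Let $Q$ be the set of vertices $a$ such that $\mathrm{win}(a,b)\ne v_b$ for at most $s$ vertices $b\ne a$. Split $Q$ into $Q_0$ and $Q_1$ according to the value of $v$. Each pair inside $Q_y$ creates a disagreement for one of its two members. Thus $\binom{|Q_y|}2\le s|Q_y|$, and so $|Q|\le4s+2$.

Now draw fresh copies $\zeta_0,\dots,\zeta_k$. Given $\xi_{1:N}$, with probability at least $\beta_w^{k+1}$ the rows of $\zeta_1,\dots,\zeta_k$ all lie within $2w$ of the row of $\zeta_0$. Apply the preceding bound with
$$V=\{\xi_{1:N},\zeta_{1:k}\},\qquad v_b=\mathrm{win}(\zeta_0,b),\qquad s=2w+k-1.$$
On the event just described, $\zeta_1,\dots,\zeta_k\in Q$. We always have $|Q|\le8w+4k$, and the elements of $V$ are exchangeable given $\zeta_0$. Hence $\mathbb E[\beta_w^{k+1}]\le p^k$, where $p=(8w+4k)/N$.

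Markov's inequality gives $\mathbb P(\beta_w>2p)\le2^{-k-1}/p\le1/(8N^2)$. Take a union bound over $0\le w\le N$. For larger $w$ the claim is trivial. ∎

## D Proofs from Section 3

### D.1 Main Technical Result: Approximation by Selectors

**Lemma D.1.** Let $N\ge2$ and $\Lambda=\log_2(2N)$. Draw $\pi,\pi_1,\dots,\pi_N$ independently from any distribution on $\Pi$. Under Assumption 2.1, for every $h$,
$$
\mathbb E\min_{\sigma\in\Sigma_h}\|d_{h,\sigma}-d_h^\pi\|_1\le5000\,\Lambda\left(\frac CN+N\eta+\sqrt{\frac{N\ln|\mathcal G|}n}\right). \tag{6}
$$

**Proof.** We drop the index $h$. A *slice* is a pair $(z,u)$ with $0\le u<d^{\max}(z)$. Under counting measure times Lebesgue measure, the slices have total measure at most $C$. A policy $\pi$ *fills* $(z,u)$ if $d^\pi(z)>u$. The left side of (1) is the measure of the slices that exactly one of the two policies fills and on which $g$ favors the other. We call such a comparison an *upset*.

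Attach an independent uniform label in $[0,1]$ to each sampled policy. Set $\mathrm{win}_z(\pi,\pi')=g^{\pi,\pi'}(z)$ if $\pi$ has the larger label, and $1-g^{\pi',\pi}(z)$ otherwise. These comparisons belong to $\mathcal G$, satisfy (1), and form a tournament at every $z$.

*Step 1: Some element of $\mathcal O$ orders the anchors well.* Let $\mathbf d(z)=(d^{\pi_i}(z))_{i\le N}$ and $\mathrm{err}(o)=\sum_z\mathrm{dist}_{o(z)}(\mathbf d(z))$. Let $o^*\in\mathcal O$ be the order induced by $\mathrm{win}$.

Fix a slice with $j_0$ non-filling anchors and $M$ upsets among the anchors. Suppose that $s$ filling anchors occupy the first $j_0$ positions of $o^*(z)$. Then $s$ non-filling anchors occupy later positions. In total, the first group has at least $sj_0+\binom s2-M$ wins, and the second has at most $s(j_0-s)+\binom s2+M$.

The first total cannot exceed the second, so $s^2\le2M$. As $s$ and $M$ are integers, $s\le M$. The binary vector of this slice is therefore within $2M$ of $\mathcal K_{o^*(z)}$. Integrating with Lemma C.1(a) and using (1),
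$$\mathrm{err}(o^*)\le2\tbinom N2\eta\le N^2\eta.$$

*Step 2: The learned order is almost as good.* Given the anchors, $\widehat S(o,o')$ has mean $S(o,o')=\sum_z\langle\lambda^{o(z),o'(z)},\mathbf d(z)\rangle$ and is sub-Gaussian with variance proxy $N/n$. Let $D=\max_{o,o'}|\widehat S(o,o')-S(o,o')|$. Since $\ln(2|\mathcal O|^2)\le N^2\ln|\mathcal G|$, we have $\mathbb E[D]\le N\sqrt{2N\ln|\mathcal G|/n}$. By Lemma C.1(b) and (2),
$$
\mathrm{err}(\hat o)\le S(\hat o,o^*)+2\,\mathrm{err}(o^*)\le\max_{o'}S(o^*,o')+2D+2\,\mathrm{err}(o^*)\le3N^2\eta+2D. \tag{7}
$$

*Step 3: No position is selected often.* Let $\sigma$ be the selector (3) for the row $g_i(z)=\mathrm{win}_z(\pi,\pi_i)$ and an independent uniform offset $\omega$. Fix $z$. Condition on the labeled anchors and their first batches, and suppose that the conclusion of Lemma C.2 holds at $z$.

Fix a position $j$. Given $\pi$, it is selected with probability at most $2/(2t+1)$, because $2t+1\le N+1$. It can be selected only if $|j-\rho|\le t$. The row is at Hamming distance $2t$ from the indicator of the first $\rho$ positions, and hence within $3t$ of the indicator of the first $j$ positions. Grouping by $2^l\le t+1<2^{l+1}$,
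$$
\mathbb P(j\text{ is selected})\le\sum_{l=0}^{\lfloor\log_2N\rfloor}2^{1-l}\,\frac{96\cdot2^l+8k}N\le\frac{192\Lambda+32k}N\le\frac{288\Lambda}N. \tag{8}
$$

*Step 4: Few positions cause an error.* The distance $\|d_\sigma-d^\pi\|_1$ is the measure of the slices filled by exactly one of $\pi$ and the selected anchor, where position $0$ fills nothing. The slices on which $\pi$ is involved in an upset have measure at most $N\eta$. Consider any other slice $(z,u)$.

Let $e=\mathrm{dist}_{\hat o(z)}(\mathbb I\{\mathbf d(z)>u\})$. By Lemma C.1(a), there are a cut $j_0$ and a set $B$ of $e$ positions such that, outside $B$, exactly the positions after $j_0$ fill the slice. Neither $j_0$ nor $B$ depends on $\pi$. Suppose that the selected position $j\notin B$ disagrees with $\pi$.

- If $\pi$ fills the slice, then $j\le j_0$. Every position in $[j_0]\setminus B$ has row bit one, so $\rho\ge j_0-e$. The number of ones in the first $\rho$ positions is $\rho-t$. Hence $j\ge\rho-t\ge\min\{\rho,j_0\}-e\ge j_0-2e$.
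- If $\pi$ does not fill the slice, then $j>j_0$. Every position after $j_0$ and outside $B$ has row bit zero, so $\rho\le j_0+e$ and $t\le(j_0-\rho)_++e$. Hence $j\le\rho+t\le j_0+2e$.

An error thus requires $j\in B\cup[j_0-2e,j_0+2e]$, a set of at most $5e+1$ positions. Apply (8) and integrate over slices. The failure of Lemma C.2 at $z$ contributes at most $d^{\max}(z)/N$ in expectation. Therefore
$$\mathbb E\|d_\sigma-d^\pi\|_1\le N\eta+\frac CN+\frac{288\Lambda}N\big(C+5\,\mathbb E[\mathrm{err}(\hat o)]\big).$$
Substituting (7) gives (6). ∎

### D.2 Parameters and Concentration

Let $N$ be the least integer with $N\ge15000\Lambda C/\alpha$. Let $L$ be such that each epoch uses at most $\delta e^L/(4T)$ second-batch statistics. Each statistic is indexed by a layer, at most two selectors, a row, and an element of $U$. We may therefore take $L=O(N\ln|\mathcal G|+\ln H+T)$. Set
$$n=\Big\lceil\alpha^{-2}\max\big\{(15000\Lambda)^2N\ln|\mathcal G|,\ 64L\big\}\Big\rceil.$$
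For a small enough $c$, condition (4) gives $15000\Lambda N\eta\le\alpha$. The right side of (6) is then at most $\alpha$. The total number of episodes is at most $2TNn$, which is (5).

Within an epoch, condition on the anchors and their first batches, which fixes $\Sigma_{1:H}$. All integrands lie in $[-2,2]$, where for rewards we use $r_h/R_h$. Put $M=\|d_{h,\sigma}\|_1$. The variance of $\widehat{\mathbb E}_{h,\sigma}[\psi]$ is at most $4M/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/(2T)$ every statistic deviates from its mean by at most
$$\sqrt{8ML/n}+8L/(3n)\le\alpha\sqrt{M/8}+\alpha^2/24.$$
This includes initial-state averages and mean returns, with $M=1$. Call the epoch *good* if this event holds.

In a good epoch, $M>4$ implies $\widehat{\mathbb E}_{h,\sigma}[1]>3$. Hence all statistics of admissible selectors are accurate to within $\alpha$. Moreover, every selector with $M\le2$ is admissible.

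Call a policy *approximated* if some $\sigma_h\in\Sigma_h$ satisfy $\sum_h\|d_{h,\sigma_h}-d_h^\pi\|_1\le8H\alpha$. In a good epoch these selectors are admissible, since $8H\alpha\le1$. By Lemma D.1 and Markov's inequality, the expected fraction of $U$ that is not approximated is at most $1/8$.

Let $U'$ be the set that remains after the epoch. For both algorithms we will show that
$$
\mathbb E\big[\,|U'|\cdot\mathbb I\{\text{the epoch is good}\}\mid\text{earlier epochs}\big]\le|U|/2. \tag{9}
$$
Iterating (9), the probability that all $T$ epochs are good and $U$ is still nonempty is at most $\delta/2$. So with probability at least $1-\delta$, all epochs are good and $U$ is exhausted.

### D.3 Proof of Theorem 3.1

Consider a good epoch, a policy $\pi\in U$, and admissible selectors $\sigma_{1:H}$. Put $e_h=d_{h,\sigma_h}-d_h^\pi$ and $e_0=0$. Let $P_h^\pi$ push a signed measure from layer $h-1$ to layer $h$, using the transition kernel and then $\pi_h$. This operator does not increase the $\ell_1$ norm.

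The occupancies $d^\pi$ satisfy the flow equations. Hence the difference inside the $h$-th term of $\mathrm{Res}$ is within $2\alpha$ of
$$\langle s_{\sigma_h,\mathbf g},\ e_h-P_h^\pi e_{h-1}\rangle.$$
If $\pi$ is approximated, its selectors therefore have $\mathrm{Res}\le2\sum_h\|e_h\|_1+2H\alpha\le18H\alpha$, and $\pi$ is removed. This proves (9).

Now suppose that $\pi$ is removed using any selectors $\sigma_{1:H}$, and let $\mathrm{Res}_h$ be the $h$-th term of their residual. Take $g_i=g_h^{\pi,\pi_i}$ and $s=s_{\sigma_h,\mathbf g}$. On $\{\sigma_h=0\}$ we have $se_h=|e_h|$. On each set $\{\sigma_h=i\}$, the sum of $|e_h|-se_h$ is at most $2\eta$ by (1). Thus
$$\|e_h\|_1\le\langle s,e_h\rangle+2N\eta\le\|e_{h-1}\|_1+\mathrm{Res}_h+2\alpha+2N\eta.$$
Since $N\eta\le\alpha$, summing gives $\|e_h\|_1\le22H\alpha$ for all $h$. Finally,
$$|\widehat J(\pi)-J(\pi)|\le\sum_hR_h(\alpha+\|e_h\|_1)\le23H\alpha\sum_hR_h\le\varepsilon.\qquad∎$$

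### D.4 Proof of Theorem 3.2

Let $V(f)=\mathbb E[\max_af_1(x_1,a)]$. Telescoping gives $V(f)-J(\pi_f)=\sum_h\mathbb E^{\pi_f}[\psi_h^f]$. Call $f$ *accurate* if this quantity is at most $18H\alpha$. Consider a good epoch.

Suppose that $f$ is not accurate and $\pi_f$ is approximated. As $|\psi_h^f|\le2$, the selectors of $\pi_f$ satisfy
$$\sum_h\widehat{\mathbb E}_{h,\sigma_h}[\psi_h^f]>18H\alpha-16H\alpha-H\alpha=H\alpha,$$
so rule (i) removes $f$.

Suppose instead that some accurate anchor $f_i$ has $V(f_i)\ge V(f)$. Then $\widehat V(f)\le V(f_i)+\alpha\le\widehat J_i+20H\alpha$, so rule (ii) removes $f$.

Thus $f$ survives only if $\pi_f$ is not approximated, or if $f$ is accurate and has strictly larger $V$ than every accurate anchor. For an independent uniform $f\in U$, exchangeability bounds the probability of the second event by $1/(N+1)$. Since $1/8+1/(N+1)\le1/2$, (9) follows.

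The residuals $\psi_h^{Q^\star}$ have conditional mean zero given $z_h$, so rule (i) never removes $Q^\star$ in a good epoch. If all epochs are good and $U$ is exhausted, then $Q^\star$ was removed by rule (ii). Hence $J(\pi^\star)=V(Q^\star)\le J(\hat\pi)+22H\alpha\le\varepsilon$. ∎

## E Proofs from Section 4

### E.1 Locks with a Hidden Sign

Fix integers $A,K\ge1$ and $m\ge3$, a bias $0<\Delta\le1/(2K)$, and a large even integer $S$. An instance has a key $\theta\in\{0,1\}^m$ and balanced decoders $\phi_1,\dots,\phi_m:[S]\to\{\pm1\}$.

A *lock* occupies $m$ consecutive layers, called steps. A state at step $l$ has a visible part and a codeword. The codeword is drawn afresh and uniformly from $\phi_l^{-1}(\tau)$, where $\tau\in\{\pm1\}$ is the current *hidden sign*. Initially $\mathbb E[\tau]=\Delta$.

Actions are triples $(a,j,b)\in\{0,1\}\times[A]\times\{0,1\}$, and only the *digit* $a$ affects the dynamics. A *test* at step $l$ keeps $\tau$ if $a=\theta_l$, and otherwise replaces it by a fair sign. After step $m$, the process is absorbed in *win* if $\tau=1$ and in *lose* otherwise. The only reward is $1$, for being in *win* at layer $H$.

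The class $\Pi$ has a policy $\pi_p$ for each $p\in\{0,1\}^m$. At step $l$, it plays the digit $p_l$. It also has a *signature* $(j,k)\in[A]\times[K]$, which depends on the visible part of the state. It plays this $j$ and draws $b\sim\mathrm{Ber}(k/K)$. Outside locks, all policies play one fixed action.

For a state-action pair $z$, let $k_p(z)\in\{0,\dots,K\}$ be $K$ times the probability that $\pi_p$ plays that action at that state. In both constructions below, occupancies in the lock have the form
$$
d_h^{\pi_p}(z)=\nu_h(z)\,k_p(z)\,(1+e_p(z)),\qquad|e_p(z)|\le\Delta, \tag{10}
$$
with $\nu_h$ independent of $p$.

If $k_p>k_{p'}$, then $k_p(1-\Delta)\ge k_{p'}(1+\Delta)$. So the known classifier $\mathbb I\{k_p>k_{p'}\}$ can err only where $k_p=k_{p'}>0$, which requires equal signatures. We include in $\mathcal G$ all four labelings of *win* and *lose*, so these two states contribute no error.

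### E.2 The Two Constructions

**Construction I.** Let $B\ge1$ satisfy $Bm<H$. The initial state draws, uniformly, a block index in $[B]$ and a function $y:\{0,1\}^m\to[A]\times[K]$. Both remain visible until absorption. The process idles until its block of $m$ layers begins, and then runs the lock with a test at every step. The signature of $\pi_p$ is $y(p)$.

Equation (10) holds with $e_p=\Delta\tau\,\mathbb I\{p_{<l}=\theta_{<l}\}$. At any layer, the lock has mass at most $1/B$. There are $4A$ actions, and the states outside the lock contribute at most $2$ to coverability. Distinct policies have equal signatures with probability $1/(AK)$, and $|e_p-e_{p'}|\le\Delta$. Hence
$$
C_{\rm cov}\le2+\frac{6A}B,\qquad|\mathcal G|\le4^{m+1}H,\qquad\text{the error in (1) is at most }\frac\Delta{ABK}. \tag{11}
$$

**Construction II.** Take $A,K,\ell$ as in Theorem 4.1, and set
$$\Delta=\frac1{2K},\quad Y=AK=2^{m_1},\quad D=2+\lceil\log_Y\ell\rceil,\quad m=Dm_1,\quad H=m+1.$$
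Then $2^m\ge Y^2\ell$. Identify both $\{0,1\}^{m_1}$ and $[A]\times[K]$ with the field $\mathbb F_Y$. View $p\in\{0,1\}^m$ as a polynomial of degree less than $D$ over $\mathbb F_Y$. An instance has an additional secret $\iota:\mathbb F_Y\to[2^\ell]$.

Steps $1,\dots,m_1$ are tested. The episode then receives a uniform type from $\{\text{carrier}\}\cup\{m_1,\dots,m-1\}$.

- A *carrier* immediately enters the main track, described below. It keeps $\tau$ and draws $y\in\mathbb F_Y$ and $v\in\{\pm1\}^{2^\ell}$ uniformly.
- An episode of type $i>m_1$ waits in a state that displays $i$. Its sign is untouched until it is tested at step $i$.
- After the test at step $i$, an episode of type $i\ge m_1$ enters the main track. It draws $y$ uniformly, draws $v$ uniformly subject to $v_{\iota(y)}=\tau$, and then replaces $\tau$ by a fair sign. We call this pair $(y,v)$ a *hint*.

On the *main track*, the visible part is $(y,v)$, which stays fixed, and every step is tested. The state does not record the type. The signature of $\pi_p$ is $p(y)$ on the main track, and the prefix $p_{\le m_1}$ elsewhere.

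We check that Assumption 2.1 holds with $\eta=0$. Off the main track, (10) holds with $e_p$ depending on $p$ only through $p_{\le m_1}$. Equal signatures then give $e_p=e_{p'}$, so there is no error.

On the main track at step $l$, the types present are the carrier and $m_1,\dots,l-1$. Averaging over them gives (10) with
$$
e_p=\Delta\,\frac{\kappa_l(p)\,v_{\iota(y)}+\tau\,\mathbb I\{p_{<l}=\theta_{<l}\}}{l-m_1+1},
$$
where
$$
\kappa_l(p)=\mathbb I\{p_{\le m_1}=\theta_{\le m_1}\}\cdot\big|\{m_1\le i<l:p_i=\theta_i\}\big|.
$$
Observe that $p_{<l}=\theta_{<l}$ holds exactly when $\kappa_l(p)=l-m_1$. If $\kappa_l(p)=\kappa_l(p')$, it follows that $e_p=e_{p'}$. Otherwise, the $v$ term of $e_p-e_{p'}$ is at least as large in magnitude as the $\tau$ term. The difference is then zero or has the sign of $(\kappa_l(p)-\kappa_l(p'))\,v_{\iota(y)}$.

Distinct polynomials agree at no more than $D-1$ points $y$. An error-free classifier is therefore specified by $p$, $p'$, $l$, one sign, and at most $D-1$ values of $\iota$. This gives
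$$
\eta=0,\qquad|\mathcal G|\le2m\,4^m\,2^{(D-1)\ell}+4\le2^{m\ell},\qquad C_{\rm cov}\le4A(1+\Delta)\le6A. \tag{12}
$$

### E.3 The Key Is Hard to Find

In Construction I, call every episode a carrier. Let $w$ be the probability of a carrier, so that $w=1$ in Construction I and $w=1/(m-m_1+1)$ in Construction II. In both, $J(\pi_\theta)=(1+w\Delta)/2$.

**Lemma E.1.** Let $n\le2^m/(256\Delta^2)$ in Construction I, and $n\le Y^2\ell/(256\Delta^2)$ in Construction II. For large enough $S$, every learner using $n$ episodes has risk at least $w\Delta/5$.

**Proof.** Draw $\theta$, the decoders and, in Construction II, $\iota$ independently and uniformly. Run the output policy as episode $n+1$.

*Step 1: Codewords carry almost no information.* Condition on $\theta$, $\iota$, the past states and actions, and the hidden signs so far. Then $\phi_l$ is uniform among the balanced maps consistent with the at most $n$ codewords already seen at step $l$. The next codeword repeats an old one with probability at most $2n/S$, and is otherwise uniform over the unseen ones. Its law is thus within $2n/S$ of uniform in total variation.

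Replace all codewords by independent uniform ones, and let the hidden signs evolve as before. This changes the law of the experiment by at most $2m(n+1)^2/S$, which is at most $w\Delta/20$ for large $S$. We work in this modified experiment.

In a carrier episode, the observations before absorption are now independent of the secrets and the hidden signs. Let $\hat\theta$ be the digits that the output policy plays in such an episode. This is a randomized function of the training data. Other episodes end with a fair sign, so the expected value of the output policy is
$$\tfrac12+\tfrac12w\Delta\,\mathbb P(\hat\theta=\theta).$$
It suffices to prove that $\mathbb P(\hat\theta=\theta)\le1/2$, since the risk is then at least $w\Delta(1/4-1/20)=w\Delta/5$.

*Step 2: A truncated second-moment bound.* Add the episode types to the training transcript. Let $\mathbb P_0$ be its law when the initial sign is fair. This law does not depend on the secrets. Given $(\theta,\iota)$, the likelihood ratio with respect to $\mathbb P_0$ is a product of two kinds of factors:

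- $1+\Delta v_{\iota(y)}$, for each hint of type $i$ whose first $m_1$ digits and $i$-th digit are correct;
- $1+\Delta\tau$, for each carrier that plays $\theta$, where $\tau$ is the observed outcome.

Put $q=Y\ell/(4\Delta^2)$ and $q'=1/(16\Delta^2)$. Define $L_\iota$ by keeping the hint factors only for the first $\lfloor q\rfloor$ episodes that play the prefix $\theta_{\le m_1}$, and the outcome factors only for the first $\lfloor q'\rfloor$ episodes that play $\theta$. Whether a factor is kept is determined before the corresponding draw, so $L_\iota$ is again a likelihood ratio. Let $\mathbb P_\theta$ and $\mathbb P'_\theta$ be the true and truncated laws, averaged over $\iota$.

For independent $\iota,\iota'$, let $X=|\{y:\iota(y)=\iota'(y)\}|$, which is distributed as $\mathrm{Bin}(Y,2^{-\ell})$. Under $\mathbb P_0$, the product of two corresponding hint factors has conditional mean $1+\Delta^2X/Y$. For outcome factors the conditional mean is $1+\Delta^2$. Dividing $L_\iota L_{\iota'}$ by these means gives a martingale, so
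$$
1+\chi^2(\mathbb P'_\theta\|\mathbb P_0)\le e^{q'\Delta^2}\,\mathbb E\big[e^{q\Delta^2X/Y}\big]
\le\exp\Big(\tfrac1{16}+Y2^{-\ell}e^{\ell/4}\Big)\le e^{1/8}.
$$
The last step uses $Y2^{-\ell}e^{\ell/4}\le Y2^{-\ell/2}\le1/Y\le1/16$. It follows that $\mathrm{TV}(\mathbb P'_\theta,\mathbb P_0)\le1/4$.

The laws $\mathbb P_\theta$ and $\mathbb P'_\theta$ agree on transcripts in which the prefix is played at most $q$ times and the key at most $q'$ times. Hence
$$\mathbb P_\theta(\hat\theta=\theta)\le\mathbb P_0(\hat\theta=\theta)+\mathbb P_0(\text{a count is exceeded})+\tfrac14.$$
Averaging over $\theta$ and applying Markov's inequality to the two counts,
$$\mathbb P(\hat\theta=\theta)\le2^{-m}+\frac n{Yq}+\frac n{2^mq'}+\frac14\le\frac18+\frac1{16}+\frac1{16}+\frac14=\frac12.$$
Construction I has no hints, and the same argument applies with the terms involving $q$ omitted. ∎

### E.4 Proofs of the Theorems

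**Proof of Theorem 4.1.** Use Construction II, whose parameters are given by (12). In Lemma E.1, the budget is $Y^2\ell/(256\Delta^2)=A^2K^4\ell/64$, and the risk is at least $w\Delta/5\ge1/(10Km)$. ∎

**Proof of Theorem 4.2.** Use Construction I with
$$B=\Big\lfloor\frac{H-1}m\Big\rfloor,\quad A=B\Big\lfloor\frac{C-2}6\Big\rfloor,\quad K=\big\lceil(2AB\eta)^{-1/2}\big\rceil,\quad\Delta=\frac1{2K}.$$
By (11), coverability is at most $C$, and the error in (1) is at most $1/(2ABK^2)\le\eta$. Also $\Delta\ge\frac14\min\{1,\sqrt{2AB\eta}\}$ and $AB=\Omega(CH^2/m^2)$. Lemma E.1 applies because $2^{m-6}\le2^m/(256\Delta^2)$. ∎

**Proof of Theorem 4.3.** Use Construction I with $A=K=B=1$ and $m=H-1$, so that $k_p\in\{0,1\}$. Where $k_p\ne k_{p'}$, the ratio of occupancies is $0$ or $\infty$, and its value does not depend on the instance. Everywhere else, including at *win* and *lose*, it belongs to
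$$\{1,\ 1\pm\Delta,\ (1\pm\Delta)^{-1}\}\subseteq[1-\Delta,(1-\Delta)^{-1}].$$
The threshold sets are therefore common to all instances. The bound on coverability follows from (11), and the bound on the risk follows from Lemma E.1. ∎
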